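# Log canonical thresholds of Vandermonde matrix type singularities of reflection groups, with applications to layered neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vandermonde matrix type singularities with one input are attached to the reflection groups $G(Q,1,H)$. We define such singularities for every finite complex reflection group and every representation, and express their complex log canonical threshold at each point through the degrees of basic covariants. At the origin, the real threshold has the same value when the equations are real, and we determine its order for primitive groups. The proof uses symmetry in place of an explicit resolution. For the zero true function, we obtain the learning coefficients of bias-free tanh networks of two kinds: product-unit networks of all sizes, and one-input networks of any depth whose intermediate layers are not too narrow. With two hidden layers, all widths are allowed.

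## 1 Introduction

The Bayesian generalization error of a hierarchical learning model is governed by the log canonical threshold of its Kullback function [17], [18]. For an ideal $\mathfrak a=\langle f_1,\dots,f_n\rangle$ and $|\mathfrak a|=(\sum|f_i|^2)^{1/2}$, this threshold is

$$\operatorname{lct}^{\mathbb K}_w(\mathfrak a)=\sup\{c:\ |\mathfrak a|^{-\beta c}\text{ is integrable near }w\},$$

where $\beta=1$ for $\mathbb K=\mathbb R$ and $\beta=2$ for $\mathbb K=\mathbb C$.

Three layered neural networks lead to the ideal generated by the entries of $AB$, where $A$ is a matrix of variables and $B$ is of Vandermonde type. For one input, Aoyagi and Watanabe [5] and Aoyagi [2] computed its threshold by following all branches of a recursive sequence of blowing ups. Aoyagi points out two obstacles in [2]. The singularities are neither isolated nor Newton non-degenerate, and the results of complex algebraic geometry do not apply directly to real thresholds.

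In this paper, we show that the one-input formula is a case of a theorem on finite groups, and that complex birational geometry proves it over both fields. We need only that $B$ is graded, that its determinant is a product of linear forms, and that it is equivariant under an irreducible finite group. The minimal log canonical center is then stable under the group, and this excludes every branch but one.

Theorem 1 gives the threshold for all such matrices, in particular for all representations of all finite complex reflection groups. It also gives the order when the group is primitive. Theorem 2 extends the one-input orthogonality theorem of [2] to reflection groups and gives the complex threshold at every point. Theorem 3 treats weighted homogeneous functions of $AB$ at the origin.

We then consider bias-free tanh networks whose true function is zero. Theorem 5 treats product units with any number of inputs. Theorem 6 treats one input and any depth, under a lower bound on the intermediate widths. The fully connected singularities of [2] with two or more inputs are not solved here, since their degeneracy locus is not a union of hyperplanes.

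The upper bound in Theorem 1 is a counting bound of the kind found in [3], [12]; our contribution is the lower bound. The invariance of minimal centers [10] is a standard tool for exceptional quotient singularities [7], and we borrow it from there. Thresholds of hyperplane arrangements themselves are given in [14]. Networks with linear units were solved in [6], [4], and singular values were used for reduced rank regression in [19].

Section 2 states the results on singularities, and Section 3 those on learning. The proofs are in two appendices.

## 2 Vandermonde matrix type singularities of finite groups

We write $\langle X\rangle$ for the ideal generated by the entries of a matrix $X$, and $x_+=\max(x,0)$. Inequalities between vectors are meant coordinatewise.

**Definition 1** The order $\theta^{\mathbb K}_w(\mathfrak a)$ is the order of the largest pole of $\int_{\text{near }w}|\mathfrak a|^{\beta z}$. Equivalently [18], as $\epsilon\to0$,

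$$\int_{\text{near }w}e^{-|\mathfrak a|^2/\epsilon^2}\asymp\epsilon^{\beta\operatorname{lct}}\,(\log 1/\epsilon)^{\theta-1}.$$

The number $c_w(\|AB\|^2)$ of [2] is $\frac12\operatorname{lct}^{\mathbb R}_w\langle AB\rangle$.

**Definition 2** Let a finite group $G$ act irreducibly on each of the spaces $V_\alpha=\mathbb C^{\ell_\alpha}$, $1\le\alpha\le s$. Put $V=\bigoplus V_\alpha$ and $\ell=(\ell_\alpha)$, and write $b=(b_\alpha)\in V$. An $r\times r$ polynomial matrix $B(b)$ is a *$G$-Vandermonde matrix* if the following hold.

1. The $j$th column is homogeneous in each $b_\alpha$. Its multidegree is denoted by $d_j\in\mathbb Z_{\ge0}^s$.
2. For $g\in G$, we have $B(gb)=\rho(g)B(b)\rho'(g)$ with constant invertible matrices, where $\rho'(g)$ mixes only columns of equal multidegree.
3. $\det B$ is a nonzero constant times a product of linear forms.

Throughout, $A$ is an $M\times r$ matrix of variables. We call the singularities of $\langle AB\rangle$ the *Vandermonde matrix type singularities of $G$*.

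A *mirror* will mean any hyperplane $\{h(b_\alpha)=0\}$, with $h$ a nonzero linear form on one $V_\alpha$. Since $\det B$ is multihomogeneous, its zero set is a finite union of mirrors.

**Example 1** Let $Q\ge2$. The group $G(Q,1,H)$, generated by permutations and by diagonal matrices of $Q$th roots of unity, is irreducible on $\mathbb C^H$. The matrix $B=(b_i^{m+Q(j-1)})_{1\le i,j\le H}$ of [2] satisfies Definition 2.

For $Q=1$ and $m=0$, we may replace $b_i$ by $b_i-\frac1H\sum b_{i'}$ without changing $\langle AB\rangle$. The group is then $S_H$ on the sum-zero subspace. The case $Q=m=1$ comes in the same way from $S_{H+1}$, after splitting off $M$ coordinate functions.

**Example 2** Let $G$ be any finite complex reflection group, and $\rho$ any representation of dimension $r$. The polynomial maps $F$ with $F(gb)=\rho(g)F(b)$ form a free module of rank $r$ over the invariants. A multihomogeneous basis is called a set of *basic covariants*. It does not involve the coordinates of the fixed space of $G$, which we discard.

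Let $B$ have these maps as columns. By Gutkin's theorem [13, Chapter 10], $\det B$ is a nonzero constant times $\prod h^{C_h}$, taken over the reflecting hyperplanes $\{h=0\}$. The exponent $C_h$ depends only on the restriction of $\rho$ to the pointwise stabilizer of the hyperplane. Hence $B$ is a $G$-Vandermonde matrix with $\rho'=1$.

**Example 3** Let a free hyperplane arrangement be stable under an irreducible finite group. Choose a homogeneous basis of its logarithmic vector fields whose linear span is stable under the group. By Saito's criterion [20], the coefficient matrix satisfies Definition 2. For $M=1$, the ideal $\langle AB\rangle$ is generated by the symbols of the logarithmic vector fields.

**Definition 3** For $t\in\mathbb R_{\ge0}^s$, set

$$\varphi(t)=\ell\cdot t+M\sum_{j=1}^r(1-d_j\cdot t)_+ .$$

Let $\Lambda=\min\varphi$, and let $\Pi$ be the polytope on which the minimum is attained.

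Recall that $G$ is *primitive* on $V_\alpha$ if $V_\alpha$ is not a direct sum of two or more nonzero subspaces permuted by $G$.

**Theorem 1** Let $B$ be a $G$-Vandermonde matrix. Let $\mathbb K=\mathbb C$, or let $\mathbb K=\mathbb R$ and assume that $B$ has real coefficients. Then

$$\operatorname{lct}_0^{\mathbb K}\langle AB\rangle=\Lambda,\qquad \theta_0^{\mathbb K}\langle AB\rangle\ge1+\dim\Pi .$$

If $G$ is primitive on every $V_\alpha$, then $\theta_0^{\mathbb K}\langle AB\rangle=1+\dim\Pi$.

For $s=1$, order the degrees as $d_1\le\dots\le d_r$. Let $k\le r$ be the largest integer with $M(d_1+\dots+d_k)\le\ell$. Then $\Lambda=Mr$ if $k=r$, and otherwise

$$\Lambda=Mk+\frac{\ell-M(d_1+\dots+d_k)}{d_{k+1}}. \tag{1}$$

**Example 4** For $G(Q,1,H)$ with $Q\ge2$ and $k<H$, formula (1) reads

$$\frac\Lambda2=\frac{MQk(k+1)+2H}{4(m+kQ)},$$

which is the first term in Theorem 2 of [2]. The other two kinds of terms there are the values for the permutation representations of $S_{H+1}$ and $S_H$.

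**Example 5** For $M=1$ and the reflection representation of a Coxeter group, the $d_j$ are the exponents. We obtain the following values.

| $G$ | $H_3$ | $H_4$ | $F_4$ | $E_6$ | $E_7$ | $E_8$ |
|---|---|---|---|---|---|---|
| threshold | 7/5 | 14/11 | 8/5 | 11/5 | 15/7 | 2 |
| order | 1 | 1 | 1 | 1 | 1 | 2 |

**Remark 1** Primitivity cannot simply be dropped from the statement on the order. For $G(2,1,H)$, $B=(b_1\cdots b_H)$ and $M=1$, the order is $H+1$, while $\dim\Pi=1$.

**Theorem 2** Let $G$, $\rho$ and $B$ be as in Example 2, and let $b^*\in V$. Let $B'$ be a matrix of basic covariants of $\rho$ for the stabilizer $G'$ of $b^*$, and let $\Lambda'$ be its number from Definition 3 (so $\Lambda'=Mr$ if $G'$ is trivial).

1. Near any point $(A^*,b^*)$, we have $\langle AB\rangle=\langle AB'\rangle$.
2. If $A^*B(b^*)=0$, then $\operatorname{lct}^{\mathbb C}_{(A^*,b^*)}\langle AB\rangle=\Lambda'$, whatever $A^*$ is.
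3. If $G$, $\rho$, $B$ and $b^*$ are real, then $\operatorname{lct}^{\mathbb R}_{(0,b^*)}\langle AB\rangle=\Lambda'$.

For $G(Q,1,H)$, the stabilizer is $G(Q,1,H_0)\times S_{H_1}\times\cdots\times S_{H_p}$. This is the grouping of hidden units in Theorem 1 of [2].

The last result says that, at the origin, $AB$ behaves like a matrix of independent variables subject to one bound on the degree. The term *log canonical* is recalled in Section 4.

**Theorem 3** Let $B$ be a $G$-Vandermonde matrix with $\rho'=1$. Let $Z=(z_{ij})$ be an $M\times r$ matrix of variables with $\deg z_{ij}=d_j$, and let $y$ be further variables of degree $0$. Let $\mathfrak a_1,\dots,\mathfrak a_p\subset\mathbb C[Z,y]$ be nonzero ideals, with $\mathfrak a_i$ generated by polynomials of multidegree $e_i$. For $c_i\ge0$, the following are equivalent.

1. $\prod\mathfrak a_i(AB(b),y)^{c_i}$ is log canonical at the origin.
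2. $\prod\mathfrak a_i(Z,y)^{c_i}$ is log canonical at the origin, and $\sum c_ie_i\le\ell$.

## 3 Learning theory

Let the input $x$ have a density $q(x)$ with compact support. Let the output be $f(x,w)\in\mathbb R^M$ plus standard normal noise, with $f$ real analytic. The parameter $w$ ranges over a closed ball centered at $0$, on which the a priori density $\psi$ is smooth and positive. We assume throughout that the true function is $f(x,0)=0$. The Kullback function is then

$$K(w)=\frac12\int\|f(x,w)\|^2q(x)\,dx .$$

**Theorem 4 (Watanabe [17], [18])** Let $-\lambda$ be the largest pole of $\int K(w)^z\psi(w)\,dw$, and $\theta$ its order. For $n$ samples, the average stochastic complexity is

$$\lambda\log n-(\theta-1)\log\log n+O(1),$$

and the Bayesian generalization error is $\lambda/n+o(1/n)$.

We determine the learning coefficient $\lambda$ for two models.

**(a) Product-unit networks with $N$ inputs.** The input $x_\alpha$ feeds $H_\alpha$ tanh units, and the output combines all their products:

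$$f(x,w)=\sum_{i_1=1}^{H_1}\cdots\sum_{i_N=1}^{H_N}a_{i_1\cdots i_N}\prod_{\alpha=1}^N\tanh(b_{\alpha i_\alpha}x_\alpha),\qquad a_{i_1\cdots i_N}\in\mathbb R^M .$$

For $N=1$, this is the three layered network of [2].

**Theorem 5** For model (a) with true function zero, and for all $M,N,H_1,\dots,H_N$,

$$\lambda=\frac12\min_{t\in\mathbb R^N_{\ge0}}\Big\{\sum_\alpha H_\alpha t_\alpha+M\sum_{j_1=1}^{H_1}\cdots\sum_{j_N=1}^{H_N}\Big(1-\sum_\alpha(2j_\alpha-1)t_\alpha\Big)_+\Big\},$$

and $\theta-1$ is the dimension of the set of minimizers.

**(b) Deep networks with one input.** Take $L\ge2$ hidden layers of widths $H_1,\dots,H_L$:

$$f(x,w)=C\tanh\big(W_L\tanh(\cdots W_2\tanh(bx)\cdots)\big).$$

Here $b\in\mathbb R^{H_1}$, $W_l\in\mathbb R^{H_l\times H_{l-1}}$ and $C\in\mathbb R^{M\times H_L}$.

**Theorem 6** For model (b) with true function zero, set

$$m_j=\Big(\min\Big\{M,\ H_L,\ \Big\lfloor\frac{M+H_L+1-j}2\Big\rfloor\Big\}\Big)_+,$$

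$$\Lambda=\min_{t\ge0}\Big\{H_1t+\sum_{j\ge1}m_j\big(1-(2j-1)t\big)_+\Big\}.$$

If $H_l\ge\Lambda$ for $1<l<L$, then $\lambda=\Lambda/2$.

The hypothesis is empty for two hidden layers. It holds whenever every intermediate width is at least $\min(H_1,MH_L)$. We do not determine $\theta$ for this model.

**Example 6** In (a), let $M=1$, $N=2$ and $H_1=H_2=k(k+1)(2k+1)/6$. Then $\lambda=k(k+1)/4$ and $\theta=3$.

In (b), let $M=2$, $H_1=15$ and $H_L=3$. Then $(m_j)=(2,2,1,1,0,\dots)$, and $\lambda=37/14$ at every depth, provided that the intermediate widths are at least $6$.

If all hidden layers in (b) have width $H$, then $\lambda$ does not depend on the depth. It equals the value for the three layered network with $H$ hidden units.

## 4 Appendix: Proofs of Theorems 1, 2 and 3

For nonzero polynomial ideals $\mathfrak b_i$ on $\mathbb C^n$ and $c_i\ge0$, write $\mathfrak b^c=\prod\mathfrak b_i^{c_i}$ and $|\mathfrak b^c|=\prod|\mathfrak b_i|^{c_i}$. We say that $\mathfrak b^c$ is *klt* at $w$ if $|\mathfrak b^c|^{-2}$ is integrable near $w$. It is *log canonical (lc)* at $w$ if $\mathfrak b^{\gamma c}$ is klt at $w$ for all $0<\gamma<1$.

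Let $\operatorname{ld}(E)$ be the log discrepancy of a prime divisor $E$ over $\mathbb C^n$. The two conditions mean, respectively, $\operatorname{ld}(E)>\operatorname{ord}_E\mathfrak b^c$ and $\operatorname{ld}(E)\ge\operatorname{ord}_E\mathfrak b^c$ for all $E$ whose center contains $w$ [11]. Both are Zariski open. On the lc locus, an *lc center* is the center of a divisor for which equality holds.

We use three known facts.

- **(F1)** ([1], [8, Theorem 9.1]) There are finitely many lc centers. An intersection of lc centers is a union of lc centers, and every union of lc centers is seminormal. Each point at which $\mathfrak b^c$ is lc but not klt lies on a unique minimal lc center. (These results are stated for divisors. They apply to ideals after replacing each ideal by an average of many general members.)
- **(F2)** ([15]) If the ideals have real generators and $\mathfrak b^c$ is klt at $w\in\mathbb R^n$, then $|\mathfrak b^c|^{-1}$ is integrable near $w$ in $\mathbb R^n$. Indeed, on a log resolution defined over $\mathbb R$, the integrand is locally a monomial with exponents $\operatorname{ld}(E)-\operatorname{ord}_E\mathfrak b^c-1>-1$.
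- **(F3)** ([9]) If $(\sum\mathfrak b_i)^{c_0}$ is klt at $w$, then $\prod\mathfrak b_i^{c_i}$ is klt at $w$ for some $c_i\ge0$ with $\sum c_i=c_0$.

Let $\mathfrak m_\alpha$ be the ideal of $\{b_\alpha=0\}$.

**Lemma 1** Let $G$ act linearly on $V\oplus Y$, with $V$ as in Definition 2. Let the $\mathfrak b_i$ be nonzero $G$-stable ideals on $V\oplus Y$, with $\mathfrak b_i$ generated by polynomials of multidegree $e_i$ in $b$. Suppose that $\sum c_ie_{i\alpha}<\ell_\alpha$ for every $\alpha$, and that near the origin $\mathfrak b^c$ is klt outside finitely many mirrors. Then $\mathfrak b^c$ is klt at the origin.

(Proof) Suppose not. There is then a $\gamma\in(0,1]$ such that $\mathfrak b^{\gamma c}$ is lc but not klt at $0$. Let $\Gamma$ be its minimal lc center through $0$. By uniqueness, $\Gamma$ is $G$-stable.

Being irreducible, $\Gamma$ lies in a single mirror $\{h(b_\alpha)=0\}$. Its projection to $V_\alpha$ therefore spans a proper $G$-stable subspace, which must be zero. So there is a divisor $E$ with center $\Gamma$ such that

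$$\operatorname{ld}(E)=\gamma\operatorname{ord}_E\mathfrak b^c,\qquad\operatorname{ord}_E\mathfrak m_\alpha>0. \tag{2}$$

Choose $0<\delta<\ell_\alpha-\sum c_ie_{i\alpha}$, and let $0<\gamma'<\gamma$. In polar coordinates on $V_\alpha$, the finite integral of $|\mathfrak b^{\gamma'c}|^{-2}$ near $0$ is the product of

$$\int_0 u^{2\ell_\alpha-1-2\gamma'\sum c_ie_{i\alpha}}\,du$$

and an integral over the remaining variables. Inserting $|b_\alpha|^{-2\delta}$ changes only the first factor, which stays finite. Hence $\mathfrak b^{\gamma'c}\mathfrak m_\alpha^\delta$ is klt at $0$, and

$$\operatorname{ld}(E)>\gamma'\operatorname{ord}_E\mathfrak b^c+\delta\operatorname{ord}_E\mathfrak m_\alpha .$$

Letting $\gamma'\to\gamma$ contradicts (2). Q.E.D.

**Lemma 2** Let the $\mathfrak b_i$ be $G$-stable ideals on $V$, generated in multidegrees $e_i$, whose zeros lie in finitely many mirrors. Suppose that $\sum c_ie_i\le\ell$.

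1. $\mathfrak b^c$ is lc on $V$.
2. Suppose that $\mathfrak b^c$ is not klt at some point with all $b_\alpha\ne0$. Then some $V_\alpha$ is a direct sum $U_1\oplus\dots\oplus U_p$, $p\ge2$, of subspaces permuted transitively by $G$. If $s=1$, then $U_1$ is spanned by an lc center.

(Proof) Put $\nu=\ell-\sum c_ie_i$, and replace $\mathfrak b^c$ by $\mathfrak b^c\prod\mathfrak m_\alpha^{\nu_\alpha}$. It is enough to treat this product. Lemma 1, applied to its powers $\gamma<1$, shows that it is lc at $0$. By homogeneity it is lc everywhere. This proves 1.

Each $\{b_\alpha=0\}$ is now an lc center. The lc centers are finite in number, so they are stable under the torus $(\mathbb C^*)^s$ which scales the $V_\alpha$.

Let $\Gamma$ be an lc center through a point with all $b_\alpha\neq0$. It lies in a mirror $\{h(b_\alpha)=0\}$. The set $\Gamma\cap V_\alpha$ is a union of lc centers by (F1). By torus invariance it equals the projection of $\Gamma$, so it is not $\{0\}$.

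Choose an lc center $\Gamma_1\subset\Gamma\cap V_\alpha$ which is minimal among those different from $\{0\}$. Let $\Gamma_1,\dots,\Gamma_p$ be its distinct translates, and $U_1,\dots,U_p$ their spans. By (F1) and minimality, $\Gamma_i\cap\Gamma_j=\{0\}$ for $i\ne j$.

Let $u$ be a linear form. Define $\tilde u$ on $\bigcup\Gamma_i$ to be $u$ on $\Gamma_1$ and $0$ on the other components. By the Nullstellensatz, $u^n\in I(\Gamma_1)+I(\bigcup_{i>1}\Gamma_i)$ for large $n$. Thus all large powers of $\tilde u$ are regular, and seminormality shows that $\tilde u$ is regular. It is homogeneous of degree one, so it is the restriction of a linear form.

Consequently $u$ vanishes on $U_1\cap\sum_{i>1}U_i$. As $u$ was arbitrary, this intersection is zero. By symmetry, the sum of the $U_i$ is direct. It is $G$-stable, so it equals $V_\alpha$. Finally, $h$ vanishes on $U_1$, so $p\ge2$. Q.E.D.

**(Proof of Theorem 1)**

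*Step 1: integration over $A$.* For $S\subset\{1,\dots,r\}$, let $J_S$ be the ideal of maximal minors of the columns in $S$, with $J_\emptyset=\langle1\rangle$. It is generated in multidegree $d_S=\sum_{j\in S}d_j$, and its zeros lie in $\{\det B=0\}$.

Let $I(\epsilon)$ be the integral of $e^{-\|AB\|^2/\epsilon^2}$ over $\|A\|\le1$, $|b_\alpha|\le1$. The radii do not matter, since changing them multiplies each entry of $AB$ by a constant. If $\sigma_i$ are the singular values of $B(b)$, the integral over $A$ is comparable, uniformly in $b$ and $\epsilon$, to

$$\prod_i\min(1,\epsilon/\sigma_i)^{\beta M}\asymp\det(1+\epsilon^{-2}B^*B)^{-\beta M/2}\asymp\min_S\big(\epsilon^{|S|}/|J_S|\big)^{\beta M}. \tag{3}$$

The last step is the Cauchy–Binet formula.

Put $\varphi_S(t)=\ell\cdot t+M(|S|-d_S\cdot t)$, so that $\varphi=\max_S\varphi_S$. Let $T=\log(1/\epsilon)$ and $b_\alpha=e^{-x_\alpha}\omega_\alpha$ with $|\omega_\alpha|=1$. Then

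$$I(\epsilon)\asymp\int d\omega\int_{x\ge0}e^{-\beta\max_Sg_S}\,dx,\qquad g_S=T\varphi_S(x/T)+M\log|J_S(\omega)| . \tag{4}$$

The functions $|J_S(\omega)|$ are bounded. So $\max g_S\le T\Lambda+O(1)$ when $x\ge0$ is within distance $1$ of $T\Pi$. This gives

$$I(\epsilon)\gtrsim\epsilon^{\beta\Lambda}T^{\dim\Pi}. \tag{5}$$

*Step 2: the threshold.* Let $\mathcal S$ be the family of the sets $\{j:d_j\cdot t<1\}$, $t\ge0$. We still have $\varphi=\max_{S\in\mathcal S}\varphi_S$. Each $S\in\mathcal S$ is a union of classes of columns of equal degree, so $J_S$ is $G$-stable.

Linear programming duality gives weights $p_S\ge0$ on $\mathcal S$ with sum $1$, and a vector $\nu\ge0$, such that

$$\sum p_S\varphi_S(t)=\Lambda+\nu\cdot t\quad\text{for all }t. \tag{6}$$

For $\mu_S=Mp_S$, this says $\sum\mu_S|S|=\Lambda$ and $\sum\mu_Sd_S=\ell-\nu$. By Lemma 2, $J^\mu=\prod J_S^{\mu_S}$ is lc.

The minimum in (3) is at most $1$. For $\gamma<1$ it is therefore at most $\epsilon^{\beta\gamma\Lambda}|J^\mu|^{-\beta\gamma}$, and the second factor is integrable in $b$. Over $\mathbb R$ we use (F2) here. Thus $I(\epsilon)=O(\epsilon^{\beta\gamma\Lambda})$ for all $\gamma<1$. With (5), this proves the formula for the threshold and the inequality for the order.

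*Step 3: the order.* We prove that equality holds in (5), up to constants, if

$$\int|J^\mu(\omega)|^{-\beta}\,d\omega<\infty. \tag{7}$$

For primitive groups, (7) follows from Lemma 2 and (F2).

By strict complementarity [16], we may choose the solution (6) and a point $t^*\in\Pi$ such that $\varphi_S(t^*)<\Lambda$ whenever $S\in\mathcal S$ has $p_S=0$, and $t^*_\alpha>0$ whenever $\nu_\alpha=0$. The affine hull of $\Pi$ is then defined by

$$\varphi_S=\varphi_{S'}\quad(p_S,p_{S'}>0),\qquad t_\alpha=0\quad(\nu_\alpha>0).$$

Hence the linear parts of these equations have rank $s-\dim\Pi$. If $p_0$ is the least positive $p_S$, then

$$\max_Sg_S\ge T\Lambda+\log|J^\mu(\omega)|+\nu\cdot x+p_0\max_{p_S,p_{S'}>0}|g_S-g_{S'}| .$$

The last two terms give exponential decay in $s-\dim\Pi$ independent affine functions of $x$. Only the constant terms of these functions depend on $\omega$ and $T$. So the inner integral in (4), restricted to $[0,(\Lambda+1)T]^s$, is

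$$O\big(\epsilon^{\beta\Lambda}\,T^{\dim\Pi}\,|J^\mu(\omega)|^{-\beta}\big)$$

uniformly in $\omega$. Outside this cube, some $|b_\alpha|$ is at most $\epsilon^{\Lambda+1}$, and the contribution is $O(\epsilon^{\beta(\Lambda+1)})$. Now apply (7). Q.E.D.

**(Proof of Theorem 2)** By Steinberg's theorem [13], $G'$ is generated by the reflections fixing $b^*$. Every $G$-covariant is a $G'$-covariant, so $B=B'X$ for a polynomial matrix $X$. By Gutkin's theorem, $\det X$ is a nonzero constant times the product of the $h^{C_h}$ with $h(b^*)\ne0$. Hence $X$ is invertible near $b^*$, which proves 1.

The matrix $B'$ is unchanged by translation by $b^*$, so we may work with $B'$ at $(A^*,0)$. If $G'$ is trivial, $B'$ is constant and the claims are clear. In the real case, $B'$ can be chosen real, and the irreducible summands of a real reflection group are absolutely irreducible. So 3 follows from Theorem 1.

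In 2, homogeneity in $A$ and Theorem 1 give $\operatorname{lct}\ge\Lambda'$. Conversely, let $\langle AB'\rangle^{c}$ be klt at $(A^*,0)$. By (F3), a product of the entries of $AB'$, with exponents $c_{ij}$ of sum $c$, is klt there. Each entry vanishes at the point, so $c_{ij}\le1$. The order of vanishing along the subspaces $\{b_\alpha=0\}$ gives $\sum c_{ij}d'_j\le\ell'$, where primes refer to $B'$. For every $t\ge0$,

$$c=\sum c_{ij}\,d_j'\cdot t+\sum c_{ij}(1-d'_j\cdot t)\le\ell'\cdot t+M\sum_j(1-d_j'\cdot t)_+ .$$

Thus $c\le\Lambda'$. Q.E.D.

**(Proof of Theorem 3)** The map $\Psi(A,b,y)=(AB(b),y)$ is invariant under $(A,b,y)\mapsto(A\rho(g)^{-1},gb,y)$. It is a submersion where $\det B\neq0$.

Assume 2, and let $\gamma<1$. Near the origin, the pullback of $\prod\mathfrak a_i^{\gamma c_i}$ is klt where $\det B\ne0$. Lemma 1 shows that it is klt at the origin. This gives 1.

Assume 1. The pullback is then lc at $(0,b,0)$ for small $b$ with $\det B(b)\ne0$. There $\Psi$ is a submersion with value $0$, so $\prod\mathfrak a_i^{c_i}$ is lc at $0$. The order of vanishing along $\{b_\alpha=0\}$ gives $\sum c_ie_{i\alpha}\le\ell_\alpha$. Q.E.D.

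## 5 Appendix: Proofs of Theorems 5 and 6

The following comparison is standard. We include a proof for completeness.

**Lemma 3** Let $\mathfrak a$ be the ideal of analytic germs at $w^*$ generated by the Taylor coefficients of $f(x,w)$ at $x=0$. Then $K\asymp|\mathfrak a|^2$ near $w^*$.

(Proof) Let $\mathfrak a'$ be generated by the moments $\int f(x,w)x^nq(x)\,dx$, and let $\mathfrak m$ be the maximal ideal at $w^*$. Modulo an ideal of finite codimension, $f$ is an analytic function of $x$ with values in a finite-dimensional space. Such a function is zero if and only if its Taylor coefficients vanish, and also if and only if its moments vanish.

Apply this to $\mathfrak a+\mathfrak m^k$ and $\mathfrak a'+\mathfrak m^k$ for all $k$. Krull's intersection theorem gives $\mathfrak a=\mathfrak a'$. It also shows that the components of $f$ lie in the ideal generated by $\mathfrak a$ at each point $(x,w^*)$. The first statement gives $K\gtrsim|\mathfrak a|^2$ by the Cauchy–Schwarz inequality. The second gives $K\lesssim|\mathfrak a|^2$ by compactness of the support of $q$. Q.E.D.

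Let $B_H=(b_i^{2j-1})_{1\le i,j\le H}$, and let $J_{H,k}$ be the ideal of maximal minors of its first $k$ columns. This ideal has degree $k^2$ and is stable under $G(2,1,H)$. Let $R_j$ be the distance of the $j$th column from the span of the preceding ones. Then $|J_{H,k}|=R_1\cdots R_k$.

**Lemma 4** If $\mu_k\ge0$ and $\sum_{k=1}^H\mu_kk^2\le H$, then $\prod J_{H,k}^{\mu_k}$ is lc on $\mathbb C^H$ and klt outside the origin.

(Proof) The product is lc by Lemma 2. The case $H=1$ is clear. For $H=2$, only $J_{2,2}=\langle b_1b_2(b_1^2-b_2^2)\rangle$ has zeros outside the origin, and $\mu_2\le1/2$.

Let $H\ge3$, suppose that the second claim fails, and take $U_1$ from Lemma 2. If $\dim U_1\ge2$, then $U_1$ contains a nonzero fixed vector of each reflection. It is then stable under the whole group, which is impossible. So $U_1$ is a line with $H$ translates, and it is an lc center.

A line spanned by a vector with $n$ nonzero coordinates has at least $\binom Hn2^{n-1}$ translates. Hence we may assume that $U_1$ is the first coordinate axis.

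For $j=k,\dots,2$, subtract $b_1^2$ times column $j-1$ from column $j$. This shows that near $(1,0,\dots,0)$ the ideal $J_{H,k}$ equals $J_{H-1,k-1}(b_2,\dots,b_H)$. Moreover,

$$\sum\mu_k(k-1)^2\le\Big(\frac{H-1}H\Big)^2\sum\mu_kk^2<H-1 .$$

By Lemma 1, the product is klt at that point, a contradiction. Q.E.D.

**(Proof of Theorem 5)** All odd Taylor coefficients of $\tanh$ are nonzero. By the Cayley–Hamilton theorem, the columns $(b_i^{2j-1})_i$ with $j>H$ are polynomial combinations of those of $B_H$. Lemma 3 therefore gives $K\asymp\|AB\|^2$ with $B=B_{H_1}\otimes\dots\otimes B_{H_N}$. This is a $G$-Vandermonde matrix for $G=\prod G(2,1,H_\alpha)$. By homogeneity, Theorem 1 applies on the whole parameter ball and gives $\lambda$.

For $\theta$, we check (7). A set $S\in\mathcal S$ consists of multi-indices, and is closed under lowering any index. Triangularizing each $B_{H_\alpha}$ by an orthogonal matrix gives

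$$|J_S|=\prod_{j\in S}\prod_\alpha R_{j_\alpha}(b_\alpha).$$

For fixed $\alpha$, the exponent of $R_k(b_\alpha)$ is non-increasing in $k$. So $|J^\mu|$ is a product over $\alpha$ of factors $\prod_k|J_{H_\alpha,k}|^{\mu_{\alpha k}}$, with $\mu_{\alpha k}\ge0$ and degree at most $H_\alpha$. Lemma 4 and (F2) give (7). Q.E.D.

**(Proof of Theorem 6)** Write $f=\sum_jf_j(w)x^{2j-1}$ and $\tanh x=\sum_j\alpha_jx^{2j-1}$. Each $f_j$ is a polynomial map, homogeneous of degree $2j-1$ in $b$.

For $i\le\min(M,H_L)$, put $n_i=M+H_L+1-2i$. Then $m_j=\#\{i:n_i\ge j\}$ and $\sum m_j=MH_L$. Under Lebesgue measure, the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $C$ have density proportional to

$$\prod_i\sigma_i^{|M-H_L|}\prod_{i<i'}(\sigma_i^2-\sigma_{i'}^2)\le\prod_i\sigma_i^{n_i-1}. \tag{8}$$

The two sides are comparable where $\sigma_{i+1}\le\sigma_i/2$ for all $i$.

*Step 1: the exponents.* Choose $\kappa_1,\kappa_2,\dots$ in turn, each as large as possible subject to $\kappa_j\le m_j$ and $\sum_{i\le j}(2i-1)\kappa_i\le H_1$. The sequence is non-increasing. Let $k$ be the last index with $\kappa_k>0$.

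For every $t\ge0$,

$$\sum\kappa_j\le H_1t+\sum m_j\big(1-(2j-1)t\big)_+ .$$

If $\kappa_j=m_j$ for all $j$, equality holds at $t=0$. Otherwise $\sum(2j-1)\kappa_j=H_1$, and equality holds at $t=1/(2k-1)$. So $\sum\kappa_j=\Lambda$. Also $k-1<\Lambda\le H_1$, since $\kappa_j=m_j\ge1$ for $j<k$.

Set $\kappa_{ij}=\min\{1,(\kappa_j-i+1)_+\}$ and $\eta_i=\sum_j\kappa_{ij}$. Then $\sum_i\kappa_{ij}=\kappa_j$, and the $\eta_i$ are non-increasing with sum $\Lambda$. If $\kappa_{ij}>0$, then $m_j\ge i$. If $\eta_i>0$, then all preceding $\eta_{i'}$ are at least $1$. Hence

$$\eta_i\le n_i\quad\text{and}\quad\eta_i\le\Lambda-i+1\qquad\text{whenever }\eta_i>0. \tag{9}$$

For a matrix $X$, put

$$D(X)=\prod_i\sigma_i(X)^{\eta_i}=\prod_p\big(\sigma_1(X)\cdots\sigma_p(X)\big)^{\eta_p-\eta_{p+1}}.$$

*Step 2: $\lambda\ge\Lambda/2$.* Fix $0<\gamma<1$. By Lemma 3, it suffices to prove that $\prod_{j\le k}\|f_j\|^{-\gamma\kappa_j}$ is integrable on every bounded set.

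Let $v_1,\dots,v_k$ be the orthonormal vectors obtained from the first $k$ columns of $B_{H_1}(b)$ by the Gram–Schmidt process. For fixed generic $b$, the vectors $z_j=W_2v_j$ are part of an orthonormal coordinate system for $W_2$. Put $P=CW_L\cdots W_3$, with $P=C$ if $L=2$. Since $\tanh y=y+O(y^3)$,

$$f_j=\alpha_jR_jPz_j+(\text{a function of }z_1,\dots,z_{j-1},b,W_3,\dots,W_L,C).$$

For any matrix $X$ and vector $c$, suitable orthonormal coordinates give $\|Xz+c\|^{\kappa_j}\ge\prod_i|\sigma_i(X)z^{(i)}+c^{(i)}|^{\kappa_{ij}}$. On a bounded set, uniformly in $c$, it follows that

$$\int\|Xz+c\|^{-\gamma\kappa_j}dz\lesssim\prod_i\sigma_i(X)^{-\gamma\kappa_{ij}} .$$

Integrating over $z_k,\dots,z_1$ in this order, we obtain

$$\int\prod_j\|f_j\|^{-\gamma\kappa_j}\,dW_2\lesssim D(P)^{-\gamma}\prod_jR_j^{-\gamma\kappa_j}.$$

The function $\prod R_j^{\kappa_j}=\prod|J_{H_1,j}|^{\kappa_j-\kappa_{j+1}}$ has degree at most $H_1$. By Lemma 4 and (F2), its power $-\gamma$ is integrable in $b$.

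It remains to integrate $D(P)^{-\gamma}$. Let $3\le l\le L$ and $X=CW_L\cdots W_{l+1}$, and make $X$ diagonal by orthogonal changes of coordinates. Let $\delta_i$ be the distance of the $i$th row of $W_l$ from the span of the preceding rows. The exterior product of the first $p$ rows of $XW_l$ has norm $\prod_{i\le p}\sigma_i(X)\delta_i$. Therefore

$$D(XW_l)\ge D(X)\prod_i\delta_i^{\eta_i}.$$

Here $\delta_i$ is the norm of a projection of the $i$th row to a space of dimension $H_{l-1}-i+1$. By (9) and the hypothesis on the widths, this dimension is at least $\eta_i$ whenever $\eta_i>0$. Integrating over the rows from last to first gives

$$\int D(XW_l)^{-\gamma}dW_l\lesssim D(X)^{-\gamma}.$$

We apply this for $l=3,\dots,L$. Finally, $D(C)^{-\gamma}$ is integrable by (8) and (9).

*Step 3: $\lambda\le\Lambda/2$.* If $\kappa_j=m_j$ for all $j$, then $\Lambda=MH_L$, and the bound follows from $K\lesssim\|C\|^2$.

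Otherwise put $t=1/(2k-1)$ and $\tau_j=(1-(2j-1)t)_+$, so that $\Lambda=H_1t+\sum m_j\tau_j$. Substitute $b=\epsilon^t\omega$. Then

$$f_j=\epsilon^{(2j-1)t}\,C\,h_j(\omega,W_2,\dots,W_L),$$

where the $h_j$ are the Taylor coefficients of the last hidden layer. For $j\ge k$, we have $f_j=O(\epsilon)$.

The first $k-1$ odd Taylor coefficients of layer $L-1$ are linearly independent for generic parameters. Indeed, their terms of lowest order in $W_2$ are $\alpha_jW_{L-1}\cdots W_2(\omega_i^{2j-1})_i$, and all the widths involved exceed $k-1$. (For $L=2$, the matrix product is absent.) So the map

$$(\omega,W_2,\dots,W_L)\mapsto(h_1,\dots,h_{k-1})$$

is a submersion with value $0$ at points with $W_L=0$ arbitrarily close to the origin. Fix one such point and a small neighborhood of it.

Let $u_i=\tau_{n_i+1}$, which is non-decreasing in $i$. For a small constant $\delta>0$, take all $C$ with

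$$\delta4^{-i}\epsilon^{u_i}\le\sigma_i(C)\le2\delta4^{-i}\epsilon^{u_i}\quad\text{for all }i.$$

By (8), these matrices have volume $\asymp\epsilon^{\sum n_iu_i}$. For each of them, the conditions $\|Ch_j\|\le\epsilon^{\tau_j}$ for $j<k$ hold on a part of our neighborhood of volume $\gtrsim\epsilon^{\sum_{i,j}(\tau_j-u_i)_+}$.

On the resulting set of parameters, every $f_j$ is $O(\epsilon)$, so $K=O(\epsilon^2)$ by Lemma 3. The volume of this set is at least a constant times $\epsilon$ to the power

$$H_1t+\sum_i\Big(n_iu_i+\sum_j(\tau_j-u_i)_+\Big)=H_1t+\sum_i\sum_{j\le n_i}\tau_j=\Lambda .$$

Hence $\lambda\le\Lambda/2$. Q.E.D.
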